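# A sharp factor e between vertex cover and max-min fuzzy relational equalities solved by their right-hand side

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghodousian and Mollakazemiha introduced the minimization of $c^Tx$ subject to $\max_j\min\{a_{ij},x_i,x_j\}=b_i$ and showed that it contains minimum vertex cover. We determine how far this reduction can be reversed. We assume that $b$ is itself a solution, as in the vertex cover case, and measure a solution $x$ by its gain $c^Tb-c^Tx$. One weighted vertex cover computation for each distinct value of $b$, in a conflict graph read off from the system, gives an upper bound on the gain and a solution achieving at least $1/e$ of that bound. The constant is sharp in two senses. The bound can exceed the optimum by a factor arbitrarily close to $e$. Moreover, unless P = NP, no polynomial algorithm with an exact weighted vertex cover oracle for the conflict graph has a constant ratio below $e$. For $P_t$-free conflict graphs with fixed $t\ge49$, the best ratio in quasi-polynomial time is exactly $e$, unless NP has quasi-polynomial algorithms. For split conflict graphs, the best ratio in polynomial time is exactly 2, unless P = NP.

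## 1. Introduction

Fuzzy relational equations (FRE) go back to Sanchez [17], and their resolution has long been connected with covering problems. Fang and Li [5] treated linear optimization under max-min FRE by integer programming, and Markovskii [15] related max-product equations to set covering. Freson et al. [8] introduced bipolar max-min constraints, whose consistency problem was proved NP-complete by Li and Jin [14].

Ghodousian and Mollakazemiha [10] proposed the problem

$$\min\ c^Tx\qquad\text{subject to}\qquad A\otimes x=b,\quad x\in[0,1]^n,\tag{1}$$

where $A\in[0,1]^{n\times n}$, $b\in[0,1]^n$, $c\in\mathbb R^n$ and

$$(A\otimes x)_i=\max_{j}\min\{a_{ij},x_i,x_j\}.$$

They described the feasible region as a union of cells and gave an exact algorithm that enumerates these cells. They also showed that an adjacency matrix $A$ with $b=0$ yields minimum vertex cover.

We ask about the converse: how well can Problem (1) be solved by someone who can solve vertex cover in the underlying graph? We assume that

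$$A\otimes b=b.\tag{2}$$

This holds whenever $a_{ii}\ge b_i$ for all $i$. It holds both in the vertex cover case and in the numerical example of [10]. Without it, even feasibility is NP-hard when the graph is a matching (Remark 2).

The *gain* of a feasible $x$ is $c^Tb-c^Tx$, and OPT is the largest gain. An algorithm has *ratio* $\rho$ if it always returns a feasible solution of gain at least $\mathrm{OPT}/\rho$. In the vertex cover case, the gain is the weight left outside the cover. All ratios below refer to the gain, and data are rational in all complexity statements.

In this setting the answer is a factor of exactly $e$. We give an algorithm with this ratio, an example showing that its analysis is sharp, and a matching hardness theorem. We know of no earlier approximation guarantee for Problem (1) with general $b$.

The problem turns out to concern intervals with prescribed left ends. Related models include active ranges in map labeling [2], online independent sets with late rejections [3], and incremental maximization [13], in which chosen elements are never dropped. Our upper bound uses randomly shifted geometric scales, a device familiar from Goemans and Kleinberg [11]. The hardness proofs borrow the consistency graph of Feige et al. [7], the use of one game per layer from Dinur et al. [4], and the set systems of Feige [6].

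Section 2 describes the feasible set. Section 3 gives the algorithm, Section 4 the extremal example, and Section 5 the hardness theorem. Section 6 treats split graphs, and Section 7 contains a numerical example.

## 2. Feasible solutions and the conflict graph

**Definition 1.** An index $i$ is *fixed* if $b_i=1$, or $a_{ii}>b_i$, or there is a $j$ with $a_{ij}>b_i$ and $b_j>b_i$. The other indices form the vertex set $V$ of the *conflict graph* $G$. Distinct $i,j\in V$ are adjacent if $a_{ij}>b_i$ or $a_{ji}>b_j$.

Vertex $j$ has *level* $b_j$ and *weight* $w_j=\max\{-c_j,0\}$. Given $x$, its *interval* is $[b_j,x_j)$, and it is *raised* if $x_j>b_j$.

**Lemma 1.** Assume (2). A vector $x\in[0,1]^n$ is feasible iff $x\ge b$, $x_i=b_i$ for every fixed $i$, and adjacent vertices of $G$ have disjoint intervals.

**Proof.** Since $A\otimes x\le x$, every solution satisfies $x\ge b$. If $x\ge b$, then $A\otimes x\ge b$ by (2). Thus $x\ge b$ is feasible iff

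$$\min\{x_i,x_j\}\le b_i\quad\text{whenever }a_{ij}>b_i.$$

For a fixed index $i$, the conditions of row $i$ amount to $x_i=b_i$. For $i\in V$, the inequality $a_{ij}>b_i$ implies $j\ne i$ and $b_j\le b_i$. If $j$ is fixed, the condition follows from $x_j=b_j$. If $j\in V$, it reads $\min\{x_i,x_j\}\le\max\{b_i,b_j\}$, which says that the two intervals are disjoint. ∎

Lowering any $x_j$ to $b_j$ preserves feasibility. Hence OPT is the maximum of $\sum_{j\in V}w_j(x_j-b_j)$ over feasible $x$.

**Remark 1.** Every graph with levels in $[0,1)$ and nonnegative weights arises in this way. Take $c=-w$ and $a_{ii}=b_i$. Put $a_{ij}=1$ if $ij$ is an edge and $b_j\le b_i$, and let all other entries be zero. We specify our examples by their graphs, levels and weights.

**Remark 2.** Given a CNF formula, create an index for each literal and each clause. For a literal $\ell$, put $b_\ell=0$ and $a_{\ell\bar\ell}=1$. For a clause $C$, put $b_C=1$ and $a_{C\ell}=1$ for $\ell\in C$. Let the other entries be zero. The system is solvable iff the formula is satisfiable, and its conflict graph is a matching. So assumption (2) cannot simply be dropped.

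**Definition 2.** Let $\beta_0<\dots<\beta_{k-1}$ be the distinct levels in $G$, and let $\beta_k=1$. *Slot* $u$ is $[\beta_u,\beta_{u+1})$. Let $G_u$ be the subgraph induced by the vertices of level at most $\beta_u$. Define

$$\mathrm{CUT}=\sum_{u=0}^{k-1}(\beta_{u+1}-\beta_u)\,\alpha_w(G_u),$$

where $\alpha_w$ is the maximum weight of an independent set, that is, of the complement of a vertex cover.

**Corollary 1.** Under (2), $\mathrm{OPT}\le\mathrm{CUT}$.

**Proof.** The vertices whose intervals contain a given point of slot $u$ are independent in $G_u$. Integrate their weight over all points. ∎

## 3. Approximate solution of the problem

Let $Y_u$ be an independent set of $G_u$ for each $u$.

**Definition 3.** A *window* is an interval $[p,q)$ with $p<q\le1$, where $p$ may be negative. Its value is

$$g(p,q)=\max_u\sum_{j\in Y_u,\ p\le b_j<q}w_j(q-b_j).\tag{3}$$

Put $D_0=0$ and $D_t=\max_{s<t}\{D_s+g(\beta_s,\beta_t)\}$ for $1\le t\le k$.

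**Lemma 2.** Assume (2).

**(a)** Some feasible solution has gain $D_k$.

**(b)** The values of pairwise disjoint windows sum to at most $D_k$.

**(c)** For $0<\theta<1$,
$$\int_0^\infty g(1-y,1-\theta y)\,\frac{dy}{y}\le D_k\ln\frac1\theta.$$

**Proof.** **(a)** Take a partition of $[\beta_0,1)$ attaining $D_k$. For each of its windows $[p,q)$, set $x_j=q$ for the vertices of positive weight in a maximizing sum in (3). Set $x_j=b_j$ for all other indices. Intersecting intervals belong to one set $Y_u$, so Lemma 1 applies.

**(b)** Round both ends of each window up to $\{\beta_0,\dots,\beta_k\}$. This preserves disjointness and the set of levels in each window, and it decreases no value. Discard empty windows and complete the others to a partition.

**(c)** The integral equals
$$\int_\theta^1\sum_{i\in\mathbb Z}g(1-y\theta^i,1-y\theta^{i+1})\,\frac{dy}y,$$
and the sum is at most $D_k$ by (b). ∎

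In this section and the next we use the function

$$\psi(r)=(1-r)e^r,$$

which decreases from 1 to 0 on $[0,1]$.

**Theorem 1.** Assume (2). For any independent sets $Y_u$ of $G_u$,

$$D_k\ge\frac1e\sum_{u=0}^{k-1}(\beta_{u+1}-\beta_u)\,w(Y_u).$$

In particular, $\mathrm{CUT}/e\le\mathrm{OPT}\le\mathrm{CUT}$.

**Proof.** Let $1-z$ lie in slot $u$, and consider the windows

$$\bigl[\,1-z/\psi(r),\ 1-ze^{-r}\,\bigr),\qquad 0<r<1.$$

If $j\in Y_u$, then $1-b_j\ge z$, so $1-b_j=z/\psi(r_j)$ for some $r_j\in[0,1)$. For $r>r_j$ the window contains $b_j$, and $j$ contributes $w_jz\,(1/\psi(r_j)-e^{-r})$ to the sum for $Y_u$ in (3). Now

$$\int_{r_j}^1\Bigl(\frac1{\psi(r_j)}-e^{-r}\Bigr)dr=e^{-r_j}-(e^{-r_j}-e^{-1})=\frac1e,$$

whatever the value of $r_j$. Therefore

$$\frac{z\,w(Y_u)}e\le\int_0^1g\bigl(1-z/\psi(r),\,1-ze^{-r}\bigr)\,dr.$$

Integrate against $dz/z$ over $(0,1-\beta_0]$. The left side becomes the claimed lower bound. On the right, exchange the integrals and substitute $y=z/\psi(r)$. Since $ze^{-r}=(1-r)y$, Lemma 2(c) bounds the result by

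$$D_k\int_0^1\ln\frac1{1-r}\,dr=D_k.\qquad∎$$

**Algorithm 1.** Given Problem (1) satisfying (2):

1. Construct $G$ and $G_0,\dots,G_{k-1}$ (Definitions 1 and 2).
2. Find a minimum weight vertex cover of each $G_u$, and let $Y_u$ be its complement.
3. Compute $D_0,\dots,D_k$ (Definition 3).
4. Return the solution of Lemma 2(a).

**Corollary 2.** Under (2), Algorithm 1 has ratio $e$ and takes polynomial time apart from its $k$ vertex cover computations. If Step 2 uses a $\rho$-approximation for maximum weight independent set instead, the ratio is $e\rho$.

## 4. Sharpness of the constant

The following construction is used in this section and again in the hardness proof.

**Definition 4.** A *type* is a set of consecutive slots $T=\{l(T),\dots,h(T)\}\subseteq\{0,\dots,k-1\}$. A *pattern* consists of numbers $0\le\beta_0<\dots<\beta_k=1$ and a weight $\omega_T\ge0$ for each type. Put

$$L=\sum_T\omega_T(\beta_{h(T)+1}-\beta_{l(T)}),\qquad f(s,t,u)=\sum_{T\ni u,\ s\le l(T)<t}\omega_T(\beta_t-\beta_{l(T)}).$$

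Let $W$ be the maximum of $\sum_i f(s_{i-1},s_i,u_i)$ over all sequences $0=s_0<\dots<s_m=k$ and all slots $u_i$.

**Lemma 3.** Suppose some of the types $T$ are each given a nonempty interval $[\beta_{l(T)},x_T)\subseteq[0,1)$. If, in each component of the intersection graph of these intervals, the types have a common slot, then $\sum_T\omega_T(x_T-\beta_{l(T)})\le W$.

**Proof.** The unions of the components are disjoint intervals $[\beta_s,q)$. They remain disjoint when each $q$ is rounded up to the nearest $\beta_t$. A component with common slot $u$ contributes at most $f(s,t,u)$. ∎

**Lemma 4.** For every $1\le\rho<e$, some pattern with rational data satisfies $L>\rho W$.

**Proof.** Define an increasing function $r:[0,\infty)\to[0,1)$ by $\psi(r(y))=e^{-y}$. Differentiation gives

$$(e^{r})'=e^{-y}/r,\qquad 1/r=1+r'\qquad(y>0).\tag{4}$$

Fix a small $\eta>0$ and put

$$r_d=r(d\eta),\qquad m_0=1,\qquad m_d=e^{r_d}-e^{r_{d-1}}\ \ (d\ge1),\qquad \phi_d=e^{d\eta}m_d.$$

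For $d\ge1$, (4) gives

$$\phi_d=\int_0^\eta\frac{e^y\,dy}{r(d\eta-y)},$$

so $\phi_1\ge\phi_2\ge\cdots$. Also $\phi_1=e^\eta(e^{r_1}-1)\to0$ as $\eta\to0$, so we may assume $\phi_1\le\phi_0=1$. The second identity in (4) gives $e^{-\eta}\phi_d\le\eta+r_d-r_{d-1}$. With $\eta'=\eta(1+\phi_1)$, it follows that

$$\phi_d\le\eta'+r_d-r_{d-1}\qquad(d\ge1).\tag{5}$$

Take $\beta_u=1-e^{-u\eta}$ for $u<k$. For $T=\{l,\dots,h\}$ let

$$\omega_T=\begin{cases}e^{l\eta}(\phi_{h-l}-\phi_{h-l+1}),&h<k-1,\\ e^{l\eta}\phi_{h-l},&h=k-1.\end{cases}$$

The types that start at $l\le u$ and contain $u$ have total weight $e^{l\eta}\phi_{u-l}=e^{u\eta}m_{u-l}$. So the types containing $u$ have total weight $e^{u\eta}e^{r_u}$, and

$$L\ge(1-e^{-\eta})\sum_{u=0}^{k-1}e^{r_u}.\tag{6}$$

To bound $W$, replace $\beta_k$ by $1-e^{-k\eta}$. This changes only the last term of a sum defining $W$, and by at most $e$. The function $f$ becomes

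$$\tilde f(s,t,u)=\sum_{l=s}^{\min\{u,t-1\}}\phi_{u-l}\bigl(1-e^{-(t-l)\eta}\bigr).$$

We claim that $\tilde f(s,t,u)\le(t-s)\eta'$.

- If $u<s$, the sum is empty.
- If $u\ge t$, the term with $d=u-l\ge1$ is at most $\phi_d-m_d$. This is at most $\eta'$ by (5), because $m_d\ge r_d-r_{d-1}$.
- If $s\le u<t$, put $a=u-s$. By (5) and $e^y\ge1+y$,
$$\tilde f=\sum_{d=0}^a\phi_d-e^{r_a-(t-u)\eta}\le(1+a\eta'+r_a)-\bigl(1+r_a-(t-u)\eta\bigr)\le(t-s)\eta'.$$

Thus $W\le k\eta'+e$. Since $r_u\to1$, (6) gives

$$\liminf_{k\to\infty}\frac LW\ge\frac{e(1-e^{-\eta})}{\eta(1+\phi_1)},$$

which tends to $e$ as $\eta\to0$. Finally, for fixed $k$, both $L$ and $W$ are continuous in the data, so the data can be made rational. ∎

**Theorem 2.** For every $1\le\rho<e$, there is an instance satisfying (2), with a complete multipartite conflict graph, for which $\mathrm{CUT}>\rho\cdot\mathrm{OPT}$.

**Proof.** Take the pattern of Lemma 4. For each type $T$ and each $u\in T$, create a vertex $(T,u)$ of level $\beta_{l(T)}$ and weight $\omega_T$. Join vertices with different second coordinates.

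The vertices with second coordinate $u$ are independent in $G_u$, so $\mathrm{CUT}\ge L$. In a feasible solution, at most one vertex of each type is raised, and vertices with intersecting intervals have the same second coordinate. Lemma 3 gives $\mathrm{OPT}\le W$. ∎

## 5. Hardness of improving the constant

Theorem 2 leaves open whether a better upper bound, or more vertex cover computations with other weights, could give a smaller ratio. We now exclude this, assuming P ≠ NP.

An instance of *label cover* is a bipartite graph with left side $U$, right side $U'$ and edge set $E$, together with an alphabet $\Sigma$ and maps $\pi_\mu:\Sigma\to\Sigma$ for $\mu\in E$. A labeling of the vertices satisfies $\mu$ if $\pi_\mu$ sends the label of its left end to the label of its right end. We use the following consequence of the PCP theorem [1] and parallel repetition [16], applied to the regular formulas of [6].

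**Label cover theorem.** For every $\delta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges (*yes-instances*) from those in which every labeling satisfies at most $\delta|E|$ edges (*no-instances*). This holds with each side regular, and with $|\Sigma|$ and the degrees bounded in terms of $\delta$.

**Definition 5.** A *letter* is a pair $(\mu,\sigma)\in E\times\Sigma$. It gives the label $\sigma$ to the left end of $\mu$ and the label $\pi_\mu(\sigma)$ to the right end. Two letters *clash on the left* if they give different labels to the same left vertex. Clashing on the right is defined likewise.

**Definition 6.** Given a pattern and a label cover instance, define a graph $H$ as follows. Its vertices are the pairs $(T,\lambda)$, where $T$ is a type and $\lambda=(\lambda_{l(T)},\dots,\lambda_{k-1})$ is a word of letters. This vertex has level $\beta_{l(T)}$ and weight $\omega_T|E|^{-(k-l(T))}$.

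Vertices with disjoint types are adjacent. For vertices with intersecting types, compare the words at the positions they both have. If they agree at all of these, the vertices are nonadjacent. Otherwise let $r$ be the largest position at which they differ. The vertices are adjacent iff one of the following holds for their letters at $r$:

- **(R1)** The letters have the same edge.
- **(R2)** They clash on the left, and at least one of the types has $h(T)<r$.
- **(R3)** They clash on the right, and at least one of the types has $l(T)=r$.

For a fixed pattern, $H$ can be built in polynomial time.

**Lemma 5.** For a yes-instance, $\mathrm{OPT}\ge L$. For a no-instance, $\mathrm{OPT}\le W+\delta k^4\sum_T\omega_T$.

**Proof.** A *site* is a sequence $(\mu_0,\dots,\mu_{k-1})\in E^k$. The vertex $(T,\lambda)$ *lies on* this site if $\lambda_r$ has edge $\mu_r$ for all $r\ge l(T)$. By the choice of weights, the gain is the average over sites of

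$$\sum_{(T,\lambda)\text{ on the site}}\omega_T\,\bigl(x_{(T,\lambda)}-\beta_{l(T)}\bigr).\tag{7}$$

A labeling that satisfies all edges selects one letter for each edge, and no two selected letters clash. Give the interval $[\beta_{l(T)},\beta_{h(T)+1})$ to every vertex whose letters are all selected, and raise no other vertex. Two such vertices are adjacent only if their types are disjoint, so this solution is feasible. The sum (7) equals $L$ at every site.

Now take any feasible solution for a no-instance. Raised vertices of the same type are nonadjacent, since they have the same level. By (R1), a site therefore carries at most one raised vertex of each type.

Let $T,T'$ be types with $h(T)<l(T')=r$. Call a site *bad for* $(T,T')$ if it carries raised vertices of both types with the same letter at $r$. Fix $\mu_s$ for all $s\ne r$, and let $\mu_r$ vary. By (R1), the raised vertices of type $T$ on these sites agree at all positions above $r$. By (R2), their letters at $r$ do not clash on the left, so they define a partial labeling of $U$. In the same way, (R1) and (R3) show that the raised vertices of type $T'$ define a partial labeling of $U'$. The combined labeling satisfies $\mu_r$ whenever the site is bad for $(T,T')$. Hence at most a fraction $\delta$ of all sites are bad for this pair, and at most a fraction $\delta k^4$ are bad for some pair. At those sites, (7) is at most $\sum_T\omega_T$.

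Consider any other site, and a component of the intersection graph of its nonempty intervals. Suppose the types in this component have no common slot. Then two of them satisfy $h(T)<l(T')=r$. When a connected family of intervals is ordered by left ends, each interval after the first meets an earlier one. So the intervals of the component that start at or before $\beta_r$ form a connected family, which includes those of $T$ and $T'$.

All the corresponding words have position $r$. Intersecting intervals belong to nonadjacent vertices, which have the same letter at $r$ by (R1). The site is therefore bad for $(T,T')$, a contradiction. Lemma 3 now bounds (7) by $W$. ∎

Let $H_u$ be the subgraph induced by the vertices whose types contain $u$. Within $H_u$, rule (R2) can apply only at positions $r>u$, and (R3) only at positions $r\le u$. The *relevant end* of a letter at position $r$ is its left end if $r>u$ and its right end if $r\le u$. A vertex of $H_u$ is *$r$-marked* if $h(T)<r$ or $l(T)=r$.

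**Lemma 6.** For a fixed pattern and fixed $\delta$, a maximum weight independent set of $H$ can be found in polynomial time, given the description in Definition 6 and any nonnegative weights.

**Proof.** The types in an independent set intersect pairwise, so the set lies in some $H_u$. Fix $u$. For a word $\nu=(\nu_r,\dots,\nu_{k-1})$ and a set $\mathcal T$ of types containing $u$, consider the vertices whose types lie in $\mathcal T$ and whose words end with $\nu$. Let $F(\nu,\mathcal T)$ be the maximum weight of an independent set of such vertices.

Among them, those with word exactly $\nu$ are isolated. The others fall into classes according to their letter $a$ at position $r-1$. Adjacency between different classes depends only on the two letters and the two types, and it requires the letters to have the same relevant end.

Only boundedly many letters share an end. For each end, try all assignments of sets $\mathcal T_a\subseteq\mathcal T$ to these letters that permit no edge between different classes, and maximize $\sum_aF(a\nu,\mathcal T_a)$. Adding these maxima and the weights of the isolated vertices gives $F(\nu,\mathcal T)$. There are polynomially many states, and the empty word gives the answer for $H_u$. ∎

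A graph is *$P_t$-free* if it has no induced path on $t$ vertices. We write $N[p]$ for the closed neighborhood of $p$.

**Lemma 7.** The graph $H$ is $P_{49}$-free.

**Proof.** Let $Q$ be an induced path in $H_u$ with at least four vertices, and let $r=r(Q)$ be the largest position at which two of its words differ. Each word differs from the word of a neighbor at a position at most $r$, so every word in $Q$ has position $r$. The letters at $r$ of consecutive vertices have the same relevant end, and hence all these letters do. Call the label that a vertex gives to this end its *color*. We first show:

$(*)$ $Q$ has adjacent vertices $p,p'$ of different colors such that $p$ is $r(Q)$-marked.

Otherwise the letters at $r$ of consecutive vertices, and hence of all vertices, have the same edge. By (R1), any two vertices with different letters at $r$ are then adjacent. So the complement of $Q$ is disconnected, which is false for a path on at least four vertices.

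*Case 1: $r\le u$.* Suppose two consecutive vertices have the same letter at $r$. Then there are consecutive vertices $y,y',y''$ such that $y,y'$ share this letter and $y''$ has a different one. The words of $y,y'$ differ at a position below $r$, so neither vertex is $r$-marked. Thus $y''$ is adjacent to both or to neither, a contradiction.

Consecutive vertices therefore differ at $r$. All vertices of $Q-N[p]$ have the color of $p$. A four-vertex subpath $Q'$ of $Q-N[p]$ would have $r(Q')=r$ and a single color, contrary to $(*)$. Hence $|Q|\le3+3+3=9$.

*Case 2: $r>u$.* An $r$-marked vertex of $Q$ differs in color from $p$ or from $p'$, so it lies in $N[p]\cup N[p']$. Delete these at most four consecutive vertices. A remaining subpath $Q'$ has no $r'$-marked vertex for any $u<r'\le r$. If $|Q'|\ge4$, then $(*)$ gives $r(Q')\le u$, and Case 1 applies. Hence $|Q|\le9+4+9=22$.

Finally, take any induced path of $H$. If its types intersect pairwise, it lies in some $H_u$. Otherwise it contains adjacent vertices $y,y'$ whose types satisfy $h(T)<l(T')$. Each vertex outside $N[y]\cup N[y']$ has a type meeting both $T$ and $T'$, and so lies in $H_{h(T)}$. The path thus has at most $22+4+22=48$ vertices. ∎

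**Theorem 3.** Fix $1\le\rho<e$, and consider instances of Problem (1) satisfying (2).

**(a)** Achieving ratio $\rho$ is NP-hard, even when the conflict graph is $P_{49}$-free and the number of levels is a constant depending on $\rho$.

**(b)** Unless P = NP, no polynomial algorithm achieves ratio $\rho$ using an oracle that returns minimum weight vertex covers of the conflict graph and its induced subgraphs, for arbitrary nonnegative weights.

**Proof.** Take the pattern of Lemma 4, and choose $\delta$ with $W+\delta k^4\sum_T\omega_T<L/\rho$. By Lemma 5, an algorithm of ratio $\rho$ applied to $H$ distinguishes yes-instances from no-instances. Together with Lemma 7, this proves (a). By Lemma 6, the oracle can be simulated on $H$ in polynomial time, with deleted vertices given weight zero. This proves (b). ∎

Gartland and Lokshtanov [9] proved that maximum weight independent set on $P_t$-free graphs can be solved in time $n^{O(t^2\log^3n)}$. Corollary 2 and Theorem 3(a) therefore give an exact threshold.

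**Corollary 3.** Fix $t\ge49$. For instances satisfying (2) with $P_t$-free conflict graphs, ratio $e$ is achievable in quasi-polynomial time. No smaller constant ratio is, unless every problem in NP has a quasi-polynomial algorithm.

## 6. A special case: split conflict graphs

A graph is *split* if its vertices can be divided into a clique and an independent set. Weighted vertex cover is elementary on these graphs, but Problem (1) remains hard. We use a variant of the set systems in [6].

**Lemma 8.** Fix $0<\varepsilon<1$. For sufficiently small $\delta$, one can construct from a label cover instance, in polynomial time, a set $\Xi$ and subsets $K(v,\sigma)\subseteq\Xi$ for $v\in U$, $\sigma\in\Sigma$, with these properties.

**(a)** For a yes-instance, some choice of one label for each $v\in U$ gives sets whose union has size at most $\varepsilon|\Xi|$.

**(b)** For a no-instance, any choice of labels for at least $\varepsilon|U|$ vertices of $U$ gives sets whose union has size at least $(1-\varepsilon)|\Xi|$.

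**Proof.** Put $R=\lceil(4/\varepsilon)\ln(1/\varepsilon)\rceil$ and $q=\lceil R/\varepsilon\rceil$, and take $\delta\le\varepsilon/(2q)$. Let $\Xi_0=U'\times\{1,\dots,q\}^\Sigma$. Say that $(v,\sigma)$ *hits* $(v',\chi)\in\Xi_0$ if $vv'\in E$ and $\chi(\pi_{vv'}(\sigma))=1$. Let $\Xi=\Xi_0^R$, and let $K(v,\sigma)$ consist of the tuples with a coordinate hit by $(v,\sigma)$.

**(a)** A satisfying labeling hits a fraction $1/q$ of $\Xi_0$. So its sets cover at most a fraction $R/q\le\varepsilon$ of $\Xi$.

**(b)** At least $\varepsilon|E|$ edges leave the labeled vertices. Call $v'\in U'$ *rich* if these edges project at least $q$ distinct labels to it. Giving each other right vertex its most frequent projected label satisfies at least a fraction $1/q$ of those edges that end at non-rich vertices. There are consequently at most $q\delta|E|\le\varepsilon|E|/2$ such edges.

By regularity, at least $\varepsilon|U'|/2$ vertices are rich. At a rich vertex, a fraction at least $1-(1-1/q)^q\ge1/2$ of the functions $\chi$ are hit. The uncovered fraction of $\Xi$ is thus at most $(1-\varepsilon/4)^R\le\varepsilon$. ∎

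**Theorem 4.** For instances satisfying (2) with split conflict graphs, ratio 2 is achievable in polynomial time, and achieving any smaller constant ratio is NP-hard.

**Proof.** On the independent set alone, it is optimal to raise every vertex of positive weight to 1. On the clique alone, it is optimal to assign each point $y$ to the heaviest vertex of positive weight with $b_j\le y$, if there is one, breaking ties by a fixed order. The points assigned to $j$ form an interval starting at $b_j$. The two gains sum to at least OPT, so the better solution has ratio 2.

For hardness, apply Lemma 8 with a small rational $\varepsilon$. Put

$$m=|U|,\quad M=\lceil2/\varepsilon^2\rceil,\quad k=Mm,\quad\theta=1-\varepsilon/m,\quad\beta_s=1-\theta^s\ \ (s<k).$$

Divide the slots into $M$ *rounds* of $m$ consecutive slots. In each round, match the slots $s$ bijectively with vertices $v(s)\in U$.

The clique consists of the pairs $(s,\sigma)$ with $\sigma\in\Sigma$, of weight $\theta^{-s}/(1-\theta)$. The independent set consists of the pairs $(s,\xi)$ with $\xi\in\Xi$, of weight $\theta^{-s}/|\Xi|$. Both kinds have level $\beta_s$. Join $(s,\sigma)$ to $(s',\xi)$ iff $s<s'$ or $\xi\in K(v(s),\sigma)$. All numbers have polynomial length.

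For a yes-instance, take the labeling of Lemma 8(a). Give slot $s$ as an interval to the clique vertex $(s,\sigma)$, where $\sigma$ is the label of $v(s)$. Raise $(s,\xi)$ to 1 whenever $\xi$ lies outside the union of the chosen sets. This is feasible and has gain at least $(2-\varepsilon)k$.

For a no-instance, take any feasible solution. Charge two amounts to $s$: the gain of the clique on $[1-\theta^s,1-\theta^{s+1})$, and the entire gain of the vertices $(s,\xi)$. Each amount is at most 1. The uncharged gain is that of the clique on $[1-\theta^k,1)$, which is at most $m/\varepsilon$.

Call $s$ *active* if some $(s,\sigma)$ is raised. If $s$ is inactive and its first amount is positive, then the interval of an earlier clique vertex contains $\beta_s$, so its second amount is zero. Call a round *dense* if it has at least $\varepsilon m$ active slots. Every other round is charged at most $(1+\varepsilon)m$.

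Suppose $s$ is in a dense round and the next dense round comes $d$ rounds later. By Lemma 8(b), all but a fraction $\varepsilon$ of the vertices $(s,\xi)$ have a raised neighbor $(s',\sigma)$ with $s<s'<s+2dm$. Their intervals end by $\beta_{s'}$. The second amount at $s$ is therefore at most

$$\varepsilon+1-\theta^{2dm}\le\varepsilon+2d\varepsilon.$$

The gaps $d$ sum to at most $M$, and the last dense round is charged at most $2m$. The total gain is at most

$$(1+3\varepsilon)k+m+m/\varepsilon\le(1+4\varepsilon)k.$$

Since $(2-\varepsilon)/(1+4\varepsilon)\to2$ as $\varepsilon\to0$, the result follows. ∎

## 7. Numerical example

**Example 1.** Let

$$A=\begin{bmatrix}0&1&0\\1&0&0\\1&0&0.5\end{bmatrix},\qquad b^T=[0,\,0,\,0.5],\qquad c^T=[-2,\,-1,\,-2].$$

Condition (2) holds, no index is fixed, and $G$ has edges $\{1,2\}$ and $\{1,3\}$. Step 2 of Algorithm 1 gives $Y_0=\{1\}$ and $Y_1=\{2,3\}$, of weights 2 and 3. Hence $\mathrm{CUT}=2.5$.

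The window values are $g(0,0.5)=g(0.5,1)=1$ and $g(0,1)=2$, so $D_2=2$. The maximal solutions are

$$[1,0,0.5],\qquad[0.5,0,1],\qquad[0,1,1],$$

and each has gain 2. The algorithm is therefore exact here, while $\mathrm{CUT}/\mathrm{OPT}=5/4$. The gap arises because vertex 2 can be used in the second slot only if it was also used in the first.

## 8. Conclusion

For systems solved by their right-hand side, with solutions measured by their gain, Problem (1) reduces to weighted vertex cover in its conflict graph at a loss of a factor $e$. This factor is the exact worst-case gap of the level-by-level bound. Unless P = NP, no polynomial algorithm using vertex covers of that graph achieves a smaller constant.

Weighted vertex cover is polynomially solvable on perfect graphs [12], and split graphs are perfect. In the same setting, the best polynomial ratio for perfect conflict graphs therefore lies between 2 and $e$, unless P = NP. We have not determined its value.
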